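\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\lmax}{\lambda^{\max}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Sharp Approximation Threshold for Socially Acceptable Competitive Equilibria in DC Grids with Bounded Utility Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the smallest adjustment of utility functions, in squared Euclidean norm, that keeps every locational price of a competitive equilibrium below a socially acceptable cap. We consider $N$ price-taking agents on a DC grid with line limits. Their concave utilities have curvatures between $m>0$ and $L=\kappa m$. For any fixed $\varepsilon>0$ and all large $N$, a constant number of convex programs gives an adjustment within a factor $(1/\pi+\varepsilon)\kappa\sqrt N$ of the optimum. For every fixed rational $\kappa\ge1$, attaining $(1/\pi-\varepsilon)\kappa\sqrt N$ is NP-hard, even for quadratic utilities. We also give a decentralized controller for the primal-dual market dynamics. On every such grid it converges globally to an acceptable equilibrium within the factor $\kappa(\sqrt N+1)/2$. A case study in closed form illustrates this guarantee.
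\end{abstract}

\section{Introduction}
Electricity markets are designed around the Competitive Equilibrium (CE). It maximizes welfare, and agents can reach it through primal-dual dynamics while keeping their utilities private. Nothing in its definition, however, makes energy affordable. Congestion adds to the concern, since it can raise the price at one location far above the prices elsewhere.

Several remedies have been studied. Social shaping confines the utilities to a family for which the equilibrium price respects a threshold \cite{chen}. Budget limits of individual customers at a single bus are treated in \cite{perkins}. In \cite{baker,chakraborty}, price caps are inserted into the dual of an optimal power flow problem, which creates a flexible supply in the primal. Shomalzadeh and Monshizadeh \cite{sm} ask for the \emph{smallest} adjustment of the utilities that produces a Socially acceptable Competitive Equilibrium (SCE). For quadratic utilities and a single price, they reach this optimum with a decentralized controller. They leave grid constraints and conventional suppliers as open directions.

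With a grid, the question becomes a bilevel problem, since the adjustment decides which lines are congested. Related inverse optimization problems are hard already at the level of feasibility \cite{buchheim,grune}, and a related price manipulation problem can be approximated on radial networks \cite{azizan}. These results do not say how well the optimal SCE can be approached. An acceptable adjustment is always easy to find here, and the only difficulty is its size.

In this paper, we determine how well it can be approached in the worst case. We allow any connected DC grid and any concave utilities with curvatures between $m>0$ and $L=\kappa m$. The cost is the squared norm of the adjustment, as in \cite{sm}. For $N$ agents, we prove the following.
\begin{enumerate}
\item For all large $N$, the ratio $(1/\pi+\varepsilon)\kappa\sqrt N$ to the optimal cost is attained by solving $O(\varepsilon^{-2})$ convex programs. For quadratic utilities and fixed $\varepsilon$, this takes polynomial time.
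\item A decentralized controller with one state per agent makes the market converge globally to an SCE with ratio $\kappa(\sqrt N+1)/2$.
\item For every fixed rational $\kappa\ge1$, the ratio $(1/\pi-\varepsilon)\kappa\sqrt N$ is NP-hard to attain, even for quadratic utilities.
\end{enumerate}
Thus, unless $\mathrm P=\mathrm{NP}$, the best polynomial-time ratio for quadratic utilities is asymptotically $\kappa\sqrt N/\pi$. The controller is asymptotically within a factor $\pi/2$ of this limit. Our constructions start from the capped market of \cite{baker,sm}. We combine it with a uniform adjustment and show how to balance the two.

Section~\ref{sec:problem} sets up the market and the problem. Section~\ref{sec:main} establishes the three results, Section~\ref{sec:case} works out an example, and Section~\ref{sec:conclusion} concludes. The lemmas are proved in the Appendix.

\noindent\textit{Notation:}
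The vector of ones is $\one$, the $i$th unit vector is $e_i$, and $\norm{\cdot}$ is the Euclidean norm. Vector inequalities hold componentwise. The relation $0\le v\perp w\ge0$ means that $v$ and $w$ are nonnegative and orthogonal. Componentwise, $[v]^+_w$ equals $v$ where $w>0$ and $\max\{v,0\}$ where $w=0$. For an index set $C$, we put $\xi(C):=\sum_{j\in C}\xi_j$.

\section{Problem Statement and Formulation}\label{sec:problem}
\subsection{Market model}
Agent $i\in\{1,\dots,N\}$ has renewable generation $a_i\ge0$, consumption $x_i\in\R$, and a differentiable utility $f_i$. Throughout, we assume known bounds $0<m\le L$ such that
\begin{equation}\label{eq:curv}
m(w-v)\le f_i'(v)-f_i'(w)\le L(w-v)\quad\text{for }v\le w.
\end{equation}
We put $\kappa:=L/m$ and $f(x):=\sum_i f_i(x_i)$. A conventional supplier is an agent with output $-x_i$ and cost $-f_i(x_i)$.

The grid is a connected graph, and each bus hosts at least one agent. Line $kl$ has susceptance $b_{kl}>0$ and flow limit $b_{kl}\gamma_{kl}$, where $\gamma_{kl}\in(0,\infty]$. Let $B$ be the Laplacian with weights $b_{kl}$, and let $z_k$ be the sum of $x_i-a_i$ over the agents at bus $k$. The feasible set $\X$ consists of all $x$ for which some $\theta$, the negative of the vector of voltage angles, satisfies
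\begin{equation}\label{eq:dc}
z=B\theta,\qquad |\theta_k-\theta_l|\le\gamma_{kl}\ \text{ on every line}.
\end{equation}
Eliminating $\theta$ gives a description
\[
\X=\{x:\one^\top(x-a)=0,\ H(x-a)\le F\}.
\]
The prices that support $x\in\X$ form the normal cone
\[
\Sp(x):=\{\lambda\in\R^N:\lambda^\top(x'-x)\le0\ \text{ for all }x'\in\X\}.
\]
Its elements are the usual locational prices $\one\nu+H^\top\mu$, with $\nu\in\R$ and $0\le\mu\perp F-H(x-a)\ge0$. The cone is invariant under adding multiples of $\one$. By its definition,
\begin{equation}\label{eq:mono}
(\lambda-\lambda')^\top(x-x')\ge0\quad\text{if }\lambda\in\Sp(x),\ \lambda'\in\Sp(x').
\end{equation}

Following \cite{sm}, an \emph{adjustment} $u\in\R^N$ replaces each utility by $f_i(x_i)-u_ix_i$.

\begin{definition}[CE]
A pair $(x,\lambda)$ is a CE for $u$ if $x\in\X$ and $\lambda=\nabla f(x)-u\in\Sp(x)$.
\end{definition}

These are the optimality conditions of the welfare problem
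\begin{equation}\label{eq:free}
W(u):=\max_{x\in\X}\ f(x)-u^\top x.
\end{equation}
By strong concavity, the CE $(x(u),\lambda(u))$ exists, is unique, and depends continuously on $u$.

\subsection{Decentralized CE seeking}
Adding congestion multipliers $\mu\ge0$ to the primal-dual dynamics of \cite{sm} gives
\begin{subequations}\label{eq:plant}
\begin{align}
\dot x&=\nabla f(x)-\rho-u,\label{eq:plant-a}\\
\dot\rho&=x-a-w,\label{eq:plant-b}\\
\dot w&=\rho-\lambda,\qquad \lambda:=\one\nu+H^\top\mu,\\
\dot\nu&=\one^\top w,\\
\dot\mu&=[Hw-F]^+_\mu.
\end{align}
\end{subequations}
Agent $i$ updates its consumption $x_i$ and its price estimate $\rho_i$. The operator updates $w$, $\nu$ and $\mu$, and is the only party that needs the grid data.

\subsection{A socially acceptable CE}
\begin{definition}[SCE]
Given a cap $\lmax$, an adjustment $u$ is \emph{admissible} if $\lambda(u)\le\lmax\one$. Its CE is then an SCE.
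\end{definition}

Since $\lambda(u+\tau\one)=\lambda(u)-\tau\one$, the closed set of admissible adjustments is nonempty. Hence
\begin{equation}\label{eq:opt}
D:=\min\{\norm u:\lambda(u)\le\lmax\one\}
\end{equation}
is attained. We fix a minimizer $u^*$ and write $(x^*,\lambda^*)$ for its CE. With quadratic utilities and no line limits, this is the optimal SCE of \cite{sm}. An admissible $u$ has \emph{ratio} $R$ if $\norm u^2\le RD^2$. Any finite ratio forces $u=0$ when the unadjusted CE is already acceptable.

\begin{problem}
Determine the best ratio that can be guaranteed efficiently on all grids. Find a decentralized controller, acting on \eqref{eq:plant} only through $u$, that converges to an SCE with a ratio of the same order.
\end{problem}

In statements about running time, the utilities are quadratic, all finite data are rational, and the agents are listed individually.

\section{Main Results}\label{sec:main}
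\subsection{Modified welfare problem}
Fix a preliminary adjustment $r\in\R^N$ and a number $\tau\ge0$. Let the agents buy fictitious energy $s\ge0$ at the price $\lmax+\tau$:
\begin{equation}\label{eq:capped}
\begin{aligned}
W_\tau(r):=\max\ \ &f(y)-r^\top y-(\lmax+\tau)\one^\top s\\
\text{s.t.}\ \ &y=x+s,\quad x\in\X,\quad s\ge0.
\end{aligned}
\end{equation}
For $r=0$ and $\tau=0$, this is the construction of \cite{baker,sm}, applied to every agent. Since $\one^\top s=\one^\top(y-a)$, the objective is an $m$-strongly concave function of $y$ on the polyhedron $\X+\R^N_+$. The optimal $y$ and $\sigma:=\one^\top s$ are therefore unique, and we denote them by $y_\tau(r)$ and $\sigma_\tau(r)$. A feasible pair $(x,s)$ is optimal if and only if $p:=\nabla f(y)-r$ satisfies
\begin{equation}\label{eq:kkt}
p\in\Sp(x),\qquad 0\le s\perp(\lmax+\tau)\one-p\ge0.
\end{equation}

The fictitious energy and the excess $\tau$ can both be converted into an adjustment.

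\begin{lemma}\label{lem:convert}
If $(x,s)$ solves \eqref{eq:capped}, then
\begin{equation}\label{eq:u}
u:=r+\nabla f(x)-\nabla f(x+s)+\tau\one
\end{equation}
is admissible, with CE $(x,p-\tau\one)$. Moreover,
\[
\norm{u-r}^2\le(1+N^{-1/2})\big(L^2\sigma^2+N\tau^2\big).
\]
\end{lemma}

We thus seek a point of the curve $\tau\mapsto(\sqrt N\tau,L\sigma_\tau(r))$ that is near the origin. The area under this curve is controlled by
\[
A(r):=W_0(r)-W(r)\ge0,
\]
the value of access to fictitious energy at the cap. A curve enclosing little area must enter a small quarter disc, which is where $\pi$ comes from. For an integer $J\ge2$, put $\alpha_J:=\pi/4-1/J$.

\begin{lemma}\label{lem:disc}
If $T\ge0$ and $\alpha_J\sqrt N\,T^2\ge LA(r)$, then some $\tau\in\{T/J,2T/J,\dots,T\}$ satisfies
\[
L^2\sigma_\tau(r)^2+N\tau^2\le NT^2.
\]
\end{lemma}

It remains to find a short $r$ with small $A(r)$. The next lemma shows that an explicit correction brings $r$ closer to the unknown $u^*$ whenever $A(r)$ is large.

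\begin{lemma}\label{lem:step}
Let $r^+:=r+m\,(y_0(r)-x(r))$. Then
\[
\norm{r^+-u^*}^2\le2\norm{r-u^*}^2-4mA(r).
\]
\end{lemma}

The correction is a gradient step on $A$. Lemma~\ref{lem:step} is an instance of the interpolation inequality for smooth nonconvex functions \cite{taylor}, and we give a direct proof.

\begin{algorithm}\label{alg}
Fix $J\ge2$ and set $r_0:=0$. For $k=0,\dots,J-1$:
\begin{enumerate}
\item Solve \eqref{eq:free}, and \eqref{eq:capped} with $\tau=0$, at $r_k$. Compute $A(r_k)$ and $r_{k+1}:=r_k^+$.
\item Choose $T\ge0$ with
\[
LA(r_k)\le\alpha_J\sqrt N\,T^2\le(1+1/J)LA(r_k).
\]
\item For $\tau=T/J,\dots,T$, solve \eqref{eq:capped} at $r_k$ and form the candidate \eqref{eq:u}.
\end{enumerate}
Return a candidate of least norm.
\end{algorithm}

\begin{theorem}\label{thm:upper}
Under \eqref{eq:curv}, on every grid, Algorithm~\ref{alg} solves $J(J+2)$ convex programs and returns an admissible $u$ with
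\begin{equation}\label{eq:upper}
\norm u\le\Big(2+\sqrt{c_J\,\kappa(\sqrt N+1)}\Big)D,
\end{equation}
where
\[
c_J:=\frac{1+1/J}{(\pi-4/J)(1-2^{-J})}.
\]
In particular, for each $\varepsilon\in(0,1)$, some $J=O(1/\varepsilon)$ gives the ratio $(1/\pi+\varepsilon)\kappa\sqrt N$ for all $N\ge N_0(\varepsilon)$. For fixed $J$ and quadratic utilities with rational data, the running time is polynomial.
\end{theorem}

\begin{proof}
Every candidate is admissible by Lemma~\ref{lem:convert}. Put
\[
E:=\frac{D^2}{1-2^{-J}},\qquad \Delta_k:=E-\norm{r_k-u^*}^2,
\]
so that $\Delta_0=2^{-J}E$. By Lemma~\ref{lem:step}, $4mA(r_k)>E$ implies $\Delta_{k+1}>2\Delta_k$. If this happened for every $k<J$, we would get $\Delta_J>E$, which is impossible.

Let $k<J$ be the first index with $4mA(r_k)\le E$. Then $\Delta_k\ge\Delta_0$, so $\norm{r_k-u^*}\le D$ and $\norm{r_k}\le2D$. By Lemmas~\ref{lem:convert} and~\ref{lem:disc}, some candidate of round $k$ satisfies
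\begin{align*}
\norm{u-r_k}^2&\le(1+N^{-1/2})NT^2\\
&\le(\sqrt N+1)\frac{(1+1/J)LE}{4m\alpha_J}\\
&=c_J\,\kappa(\sqrt N+1)D^2.
\end{align*}
This proves \eqref{eq:upper}. The stated ratio follows from $c_J=1/\pi+O(1/J)$ and $\kappa\ge1$.

For quadratic utilities, $T$ can be chosen rational and of polynomial length. The algorithm then solves a constant number of rational convex quadratic programs, each exactly and in polynomial time \cite{kozlov}.
\end{proof}

\subsection{Controller design}
Feedback can balance the two terms in Lemma~\ref{lem:convert} automatically, by enforcing $L\sigma=\sqrt N\tau$ in steady state. Consider the controller with state $s\ge0$ given by
\begin{subequations}\label{eq:controller}
\begin{align}
\dot s&=\big[\nabla f(x+s)-(\lmax+\tau)\one\big]^+_s,\label{eq:controller-a}\\
u&=\nabla f(x)-\nabla f(x+s)+\tau\one,\\
\tau&=\frac{L}{\sqrt N}\,\one^\top(x+s-a).
\end{align}
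\end{subequations}
Agent $i$ computes $s_i$ and $u_i$ from its own data and the broadcast scalar $\tau$. To form $\tau$, the operator needs only $N$, the bound $L$, and one aggregate signal.

\begin{theorem}\label{thm:control}
Under \eqref{eq:curv}, on every grid, each solution of the closed-loop system \eqref{eq:plant}, \eqref{eq:controller} converges to an equilibrium, and every equilibrium is Lyapunov stable. At every equilibrium, $(x,\lambda)$ is an SCE for $u$, and
\[
\norm u^2\le\frac{\kappa}{2}(\sqrt N+1)D^2.
\]
\end{theorem}

\begin{proof}
Put $y:=x+s$ and
\[
\varphi(y):=f(y)-\frac{L}{2\sqrt N}\big(\one^\top(y-a)\big)^2.
\]
In closed loop, \eqref{eq:plant-a} and \eqref{eq:controller-a} read
\begin{equation}\label{eq:closed}
\dot x=\nabla\varphi(y)-\rho,\qquad
\dot s=[\nabla\varphi(y)-\lmax\one]^+_s.
\end{equation}
The equilibria are the KKT points of maximizing $\varphi(x+s)-\lmax\one^\top s$ subject to $x-a=w$, $\one^\top w=0$, $Hw\le F$ and $s\ge0$. As in \eqref{eq:capped}, this is a strongly concave problem in $y$ over a polyhedron. It has a solution, and multipliers exist because the constraints are affine. Fix an equilibrium, and let $\bar y$ be its value of $y$.

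Without the projections, the vector field is the gradient of a concave function with Lipschitz gradient, plus an affine map with skew-symmetric linear part. The projected system is thus generated by a maximal monotone operator and has unique global solutions \cite{brezis}. For two solutions $\mathbf x,\mathbf x'$ of the full system, almost everywhere,
\begin{align}
\frac12\frac{d}{dt}\norm{\mathbf x-\mathbf x'}^2
&\le(y-y')^\top\big(\nabla\varphi(y)-\nabla\varphi(y')\big)\notag\\
&\le-m\norm{y-y'}^2.\label{eq:lyap}
\end{align}
Hence all equilibria are stable. Every solution is bounded and has a bounded derivative, and $y-\bar y$ is square integrable. Barbalat's lemma gives $y(t)\to\bar y$.

We now use an invariance argument, as in \cite{cherukuri}. Through each $\omega$-limit point passes a solution that is defined for all $t\in\R$ and stays in the compact $\omega$-limit set. Along it, $y=\bar y$. For a constant $c$, a solution of $\dot v=c$ or $\dot v=[c]^+_v$ that is bounded on all of $\R$ is constant. By \eqref{eq:closed}, $s$ is therefore constant, and so are $x=\bar y-s$ and $\rho=\nabla\varphi(\bar y)$. Then $w$ is constant by \eqref{eq:plant-b}, and the same observation applies to $\nu$ and $\mu$. The limit point is thus an equilibrium. By \eqref{eq:lyap}, the distance to it is nonincreasing, so the original solution converges to it.

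At an equilibrium, we have $x\in\X$, $\rho=\lambda\in\Sp(x)$, and $\tau=L\sigma/\sqrt N\ge0$, where $\sigma=\one^\top s$. The vector $p:=\nabla f(y)=\lambda+\tau\one$ satisfies \eqref{eq:kkt} with $r=0$. By Lemma~\ref{lem:convert}, $(x,\lambda)$ is an SCE and
\begin{equation}\label{eq:product}
\norm u^2\le2(\sqrt N+1)L\,\sigma\tau.
\end{equation}
Whenever $s_i>0$, we have $p_i-\lambda_i^*\ge\tau$. Hence $(p-\lambda^*)^\top s\ge\sigma\tau$. Adding $(p-\lambda^*)^\top(x-x^*)\ge0$ from \eqref{eq:mono} gives
\begin{align*}
\sigma\tau&\le\big(\nabla f(y)-\nabla f(x^*)+u^*\big)^\top(y-x^*)\\
&\le-m\norm{y-x^*}^2+D\norm{y-x^*}\le\frac{D^2}{4m}.
\end{align*}
Substituting this into \eqref{eq:product} completes the proof.
\end{proof}

\subsection{A matching lower bound}
\begin{theorem}\label{thm:lower}
Fix a rational $\kappa\ge1$ and $\varepsilon\in(0,1/\pi)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns an admissible adjustment of ratio $(1/\pi-\varepsilon)\kappa\sqrt N$ on all instances with sufficiently large $N$. This holds for quadratic utilities with curvatures in $\{1,\kappa\}$.
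\end{theorem}

We reduce from the following gap problem. It is a variant of the known hardness of maximizing a norm over a polytope \cite{mangasarian,brieden}, in a form that a grid can express.

\begin{lemma}\label{lem:gap}
For every $\delta\in(0,1)$ there is $\eta\in(0,1)$ for which the following task is NP-hard. The input is a family $\C$ of nonempty subsets of $\{1,\dots,n\}$, each of size at most $1/\eta$, that contains a partition of $\{1,\dots,n\}$ into pairs. The task is to distinguish between two cases.
\begin{itemize}
\item \emph{Yes:} some $\xi\in\{0,1\}^n$ has $\xi(C)=1$ for all $C\in\C$.
\item \emph{No:} every $\xi\in\R^n_+$ with $|\xi(C)-1|\le\eta$ for all $C\in\C$ has $\sum_j|1-2\xi_j|\le\delta n$.
\end{itemize}
\end{lemma}

We also need two standard properties of locational prices.

\begin{lemma}\label{lem:prices}
(a) Let $x$ and $\theta$ satisfy \eqref{eq:dc}. Then $\lambda\in\Sp(x)$ if and only if all agents at each bus $k$ have a common price $\Lambda_k$, and there are numbers $\mu_{kl}=-\mu_{lk}$ on the lines with
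\begin{equation}\label{eq:balance}
(B\Lambda)_k=\sum_l\mu_{kl},\qquad
\mu_{kl}>0\ \Rightarrow\ \theta_k-\theta_l=\gamma_{kl}.
\end{equation}
(b) For quadratic utilities and all $u,u'$,
\[
\norm{\lambda(u)-\lambda(u')}\le\sqrt\kappa\,\norm{u-u'}.
\]
\end{lemma}

In the reduction, one agent imports energy from a large population. A binary solution of the gap problem lets this import take place at an acceptable price after a small adjustment. In the No case, the importer must reduce its demand or the whole population must lower its price. We design the grid so that the trade-off between these two options is a quarter circle.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $\delta\in(0,1/4)$ with
\begin{equation}\label{eq:delta}
\frac{(1-4\delta)^2}{\pi+5\delta}>\frac1\pi-\varepsilon,
\end{equation}
and take an instance of Lemma~\ref{lem:gap}. We may assume that $n$ is large. We may also assume that some $\xi^0\ge0$ has $\xi^0(C)=1$ for all $C$, since otherwise linear programming rules out the Yes case. The pairs in $\C$ give $\xi^0\in[0,1]^n$. Asymptotic notation refers to $n\to\infty$, with constants depending only on $\delta$ and $\kappa$.

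\emph{Step 1: construction.}
Fix an integer $G\ge2/\delta$ and put $d_\ell:=\ell/G$. For $\ell=1,\dots,G$, choose a rational $\beta_\ell>0$ whose square slightly exceeds
\[
d_\ell\Big(\sqrt{1-d_{\ell-1}^2}-\sqrt{1-d_\ell^2}\Big).
\]
The displayed numbers sum to $G^{-1}\sum_{\ell=0}^{G-1}\sqrt{1-d_\ell^2}$, which is at most $\pi/4+1/G$. We can therefore arrange that
\begin{equation}\label{eq:stairs}
\sum_\ell\beta_\ell^2\le\frac\pi4+\delta,\qquad
\sum_{\ell:\,d_\ell>\zeta}\frac{\beta_\ell^2}{d_\ell}\ge\sqrt{1-\zeta^2}
\end{equation}
for all $\zeta\in[0,1)$. The second inequality follows by telescoping. Set
\begin{gather*}
Z:=n+|\C|,\qquad K:=Z^3,\qquad P:=Z^7,\\
M:=\lceil\kappa^2K^4/n^2\rceil\ge Z^{10}.
\end{gather*}

The grid consists of two buses $o,h$ and of $G$ blocks. Each block has its own bus $t$, variable buses $j=1,\dots,n$, and test buses $C\in\C$. Within block $\ell$, we abbreviate $d=d_\ell$, $\beta=\beta_\ell$ and $b=\beta/d$. Table~\ref{tab:grid} lists all buses and lines.

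\begin{table}[t]
\caption{The market used in the reduction}\label{tab:grid}
\centering
\begin{tabular}{@{}ccccc@{}}
\toprule
bus $k$ & agents $n_k$ & $q_k$ & $\hat\Lambda_k$ & $\hat z_k$\\
\midrule
$o$ & $M$ & $1$ & $0$ & $-K$\\
$h$ & $1$ & $\kappa$ & $0$ & $K$\\
$t$ & $P$ & $1$ & $-2\beta$ & $0$\\
$j$ & $1$ & $1$ & $-\beta$ & $0$\\
$C$ & $P$ & $1$ & $-2\beta/|C|$ & $0$\\
\bottomrule
\end{tabular}

\medskip
\begin{tabular}{@{}ccc@{}}
\toprule
line & susceptance & angle limit\\
\midrule
$ho$ & $K$ & $\infty$\\
$ht$ & $1/K$ & $1$\\
$jo$ and $jt$ & $b$ & $d/2$\\
$jC$, for $j\in C$ & $1/K$ & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

Let $a=0$ and $\lmax=0$. Each of the $n_k$ agents at bus $k$ has
\[
f_i'(x_i)=\hat\Lambda_k-q_k(x_i-\hat z_k/n_k).
\]
At every CE, therefore,
\begin{equation}\label{eq:sumu}
\sum_{i\text{ at }k}u_i=n_k(\hat\Lambda_k-\Lambda_k)-q_k(z_k-\hat z_k).
\end{equation}
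The instance has polynomial size. Since $N=M+O(Z^8)$,
\begin{equation}\label{eq:size}
\kappa\sqrt N=(1+o(1))\,\kappa^2K^2/n.
\end{equation}

For any $\xi\ge0$ with $\xi(C)=1$ for all $C$, define bus prices $\Lambda^\xi$ by $\Lambda^\xi_j=-2\beta\xi_j$ at the variable buses and $\Lambda^\xi_k=\hat\Lambda_k$ elsewhere. Then $\Lambda^\xi\le0$, and $(B\Lambda^\xi)_C=0$ at every test bus.

\emph{Step 2: the Yes case.}
Let $\xi$ be a binary solution. Take the prices $\Lambda^\xi$ and the feasible angles
\[
\theta_o=\theta_t=\theta_C=0,\qquad\theta_h=1,\qquad
\theta_j=d(\tfrac12-\xi_j).
\]
Put zero multipliers on the unlimited lines, and set
\begin{gather*}
\mu_{ht}=2\beta/K,\qquad\mu_{jt}=2b\beta(1-\xi_j),\\
\mu_{jo}=-2b\beta\xi_j+\frac{2\beta}{K}\sum_{C\ni j}\Big(\frac1{|C|}-\xi_j\Big).
\end{gather*}
Direct substitution verifies the equations in \eqref{eq:balance} at $h$, $t$, $j$ and $C$. The equation at $o$ follows because both sides sum to zero over all buses. The sign conditions hold as well. In particular, $\mu_{jo}\ge0$ if $\xi_j=0$, and $\mu_{jo}\le0$ if $\xi_j=1$.

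Splitting $z=B\theta$ equally within each bus and setting $u=\nabla f(x)-\lambda$ thus gives an SCE. Exactly half of the $\xi_j$ equal one. Consequently,
\[
z_j=\beta(1-2\xi_j)+O(Z/K),
\]
and $z_k=\hat z_k+O(Z/K)$ at all other buses. By \eqref{eq:sumu}, up to an error of norm $O(Z^{3/2}/K)=o(1)$, the adjustment is $-2\beta(1-2\xi_j)$ at the variable buses and zero elsewhere. Now \eqref{eq:stairs} gives
\begin{equation}\label{eq:yes}
D^2\le4n\sum_\ell\beta_\ell^2+o(n)\le(\pi+5\delta)n.
\end{equation}

\emph{Step 3: prices in the No case.}
Let $u$ be admissible with $\norm u\le\kappa K$. Let $\Lambda\le0$, $\theta$ and $\mu$ describe its CE as in Lemma~\ref{lem:prices}(a). We normalize all angle vectors by $\theta_o=0$. Every feasible angle vector then satisfies
\begin{equation}\label{eq:angles}
|\theta_j|\le d/2,\qquad|\theta_t|\le d\le1,\qquad|\theta_h|\le2.
\end{equation}

We first construct a reference equilibrium. The linear function of the angles with coefficient vector $B\Lambda^{\xi^0}$ does not involve the test angles. By \eqref{eq:angles}, it has a feasible maximizer in which those angles vanish. The corresponding withdrawals are $O(K)$ at $o$ and $h$, and $O(Z)$ elsewhere. Splitting them equally gives a CE with prices $\Lambda^{\xi^0}$ for an adjustment of norm $O(K)$.

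By Lemma~\ref{lem:prices}(b), $\sum_kn_k(\Lambda_k-\Lambda^{\xi^0}_k)^2=O(K^2)$. Since $K/\sqrt P=o(1)$, we obtain
\begin{equation}\label{eq:pinned}
\Lambda_h=O(K),\qquad
\Lambda_k=\hat\Lambda_k+o(1)\ \text{ for }k=o,t,C,
\end{equation}
uniformly over these buses.

Fix a block and put $\xi_j:=-\Lambda_j/(2\beta)$. The price cap gives $\xi\ge0$. All lines at a test bus are unlimited, so \eqref{eq:balance} yields $|C|\Lambda_C=\sum_{j\in C}\Lambda_j$. As $|C|$ is bounded, \eqref{eq:pinned} implies $\xi(C)=1+o(1)$. The No condition therefore applies and gives
\begin{equation}\label{eq:flat}
\sum_j|1-2\xi_j|\le\delta n.
\end{equation}
The pairs in $\C$ also give $\xi_j\le2$ and $\sum_j\xi_j=n/2+o(n)$. With $g:=B\Lambda$, it follows that
\begin{align}
g_j&=b(2\Lambda_j-\Lambda_o-\Lambda_t)+O(Z/K)\notag\\
&=2b\beta(1-2\xi_j)+o(1),\label{eq:gj}\\
-g_t&=b\sum_j(\Lambda_j-\Lambda_t)+(\Lambda_h-\Lambda_t)/K\notag\\
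&=nb\beta+o(n).\label{eq:gt}
\end{align}

Suppose that $\theta_t>-d$. If $\mu_{jt}>0$, then $\theta_j=\theta_t+d/2>-d/2$. This forces $\mu_{jo}\ge0$, so $\mu_{jt}=g_j-\mu_{jo}\le g_j$. Hence $\mu_{jt}\le|g_j|$ for every $j$. The equation at $t$ reads $\mu_{ht}=-g_t-\sum_j\mu_{jt}$. By \eqref{eq:flat}--\eqref{eq:gt}, we have shown that
\begin{equation}\label{eq:block}
\theta_t>-d\quad\Rightarrow\quad\mu_{ht}\ge(1-3\delta)\,n\beta^2/d.
\end{equation}

\emph{Step 4: cost in the No case.}
Let $\zeta:=\max\{0,1-\theta_h\}$. We have $z_h=K\theta_h+O(1/K)$ and $\Lambda_h\le0$. By \eqref{eq:sumu}, the adjustment of the agent at $h$ satisfies
\begin{equation}\label{eq:uh}
|u_h|\ge\kappa K\zeta-o(1).
\end{equation}
If $\zeta\ge1$, this already gives $\norm u\ge(1-4\delta)\kappa K$.

Suppose that $\zeta<1$. Then $\theta_h>0$, so in every block $\theta_t-\theta_h<1$ and hence $\mu_{ht}\ge0$. Moreover, $\theta_t\ge\theta_h-1\ge-\zeta$, so \eqref{eq:block} applies to each block with $d_\ell>\zeta$. Summing over the blocks and using \eqref{eq:stairs}, we find
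\[
g_h\ge(1-3\delta)\,n\sqrt{1-\zeta^2}.
\]
On the other hand, $\Lambda_h\le0$ and \eqref{eq:pinned} give $g_h\le-K\Lambda_o+O(1/K)$.

Let $u_o\in\R^M$ collect the adjustments at bus $o$. By \eqref{eq:angles}, $z_o=O(K)$. The Cauchy--Schwarz inequality, \eqref{eq:sumu}, and $\sqrt M\ge\kappa K^2/n$ now yield
\begin{align}
\norm{u_o}&\ge-\sqrt M\,\Lambda_o-O(K/\sqrt M)\notag\\
&\ge\kappa K\Big((1-3\delta)\sqrt{1-\zeta^2}-o(1)\Big).\label{eq:uo}
\end{align}
Together, \eqref{eq:uh} and \eqref{eq:uo} give $\norm u\ge(1-3\delta-o(1))\kappa K$. Adjustments of norm above $\kappa K$ satisfy this bound trivially. Thus, in the No case,
\begin{equation}\label{eq:no}
D^2\ge(1-4\delta)^2\kappa^2K^2.
\end{equation}

By \eqref{eq:delta} and \eqref{eq:size}, for large $n$ the bound in \eqref{eq:no} exceeds that in \eqref{eq:yes} by a factor greater than $(1/\pi-\varepsilon)\kappa\sqrt N$. The norm of an admissible adjustment with this ratio would therefore distinguish the two cases of Lemma~\ref{lem:gap}.
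\end{proof}

\begin{remark}
The negative prices and unlimited lines in the reduction are only conveniences. Adding a constant to the cap and to all marginal utilities shifts all prices and preserves \eqref{eq:opt}. Next, comparison with the reference equilibrium of Step~3 gives $\norm{x(u)}=O(K)$ whenever $\norm u\le\kappa K$. All flows are then $O(K\sqrt N)$, so a flow limit of $N^2$ on the unlimited lines changes none of these equilibria.
\end{remark}

\section{Case study}\label{sec:case}
We compare the controller with two simpler rules on a triangle. Agents $1$ and $2$ occupy buses $1$ and $2$, and the other $M=N-2$ agents occupy bus $3$. Let $b_{13}=K\ge1$ and $b_{12}=b_{23}=1$. Only line $12$ is limited, with $\gamma_{12}=(K+1)/(2K+1)$. For $a=0$, this gives
\[
\X=\{x:\one^\top x=0,\ |x_1-Kx_2|\le K+1\}.
\]
Take $\lmax=0$, $f_1'=1-x_1$, $f_2'=-2-x_2$, and $f_i'=-x_i$ otherwise, so that $m=L=1$. The adjustment $-e_2$ produces $x=e_1-e_2$ and $\lambda=0$. Hence $D\le1$.

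Let $\sigma,\tau\ge0$ satisfy
\[
\big(M+(K+1)^2\big)(\sigma+\tau)+MK^2\tau=KM.
\]
Then \eqref{eq:kkt} holds for $r=0$ with $s=\sigma e_1$ and
\[
p=\tau\one-\frac{1+\sigma+N\tau}{N-1+K}\,(\one-e_1+Ke_2).
\]
The resulting adjustment is $u=\sigma e_1+\tau\one$. The choice $\sigma=0$ adjusts everyone equally. The choice $\tau=0$ uses fictitious energy alone. The controller selects $\sigma=\sqrt N\tau$.

\begin{table}[h]
\caption{Leading term of $\norm u^2$ as $N\to\infty$}\label{tab:case}
\centering
\begin{tabular}{@{}lccc@{}}
\toprule
rule & $K=1$ & $K=N^{1/4}$ & $K=N^{1/2}$\\
\midrule
$\sigma=0$ & $N/4$ & $\sqrt N$ & $1$\\
$\tau=0$ & $1$ & $\sqrt N$ & $N/4$\\
controller \eqref{eq:controller} & $2$ & $\sqrt N/2$ & $2$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:case} shows that each simpler rule loses a factor of order $N$ on some triangle. Its middle column shows that, for $\kappa=1$, the bound of Theorem~\ref{thm:control} is asymptotically attained.

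\section{Conclusions}\label{sec:conclusion}
We have determined how closely the optimal SCE can be approximated under DC line limits. For quadratic utilities with a fixed rational curvature ratio $\kappa$, the best polynomial-time ratio is asymptotically $\kappa\sqrt N/\pi$, unless $\mathrm P=\mathrm{NP}$. The upper bound on the ratio extends to all utilities satisfying \eqref{eq:curv}. For these utilities, a globally convergent decentralized controller comes asymptotically within a factor $\pi/2$ of it.

The lower bound uses meshed grids with buses of high degree, and better ratios may be possible on restricted topologies. The controller enforces the cap only in the limit, and we have not bounded its convergence rate. Strategic agents and utilities without curvature bounds also remain to be studied.

\section*{Appendix: Proofs of the Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:convert}]
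By \eqref{eq:u}, $\nabla f(x)-u=p-\tau\one$. By \eqref{eq:kkt}, this vector lies in $\Sp(x)$ and is at most $\lmax\one$, so $u$ is admissible. The vector $v:=\nabla f(x)-\nabla f(x+s)$ satisfies $0\le v\le Ls$ by \eqref{eq:curv}. Thus $\norm v\le\one^\top v\le L\sigma$, and
\[
\norm{v+\tau\one}^2\le L^2\sigma^2+2L\sigma\tau+N\tau^2.
\]
Finally, $2L\sigma\tau\le N^{-1/2}(L^2\sigma^2+N\tau^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:disc}]
If $T=0$, then $A(r)=0$. In that case $(x(r),0)$ solves \eqref{eq:capped} for $\tau=0$, so $\sigma_0(r)=0$.

Let $T>0$, and put $\tau_j:=jT/J$. Using the optimizer for $\tau_j$ in the problem for $\tau_{j-1}$ gives
\[
W_{\tau_{j-1}}(r)\ge W_{\tau_j}(r)+(T/J)\,\sigma_{\tau_j}(r).
\]
Since $W_T(r)\ge W(r)$, summation yields $A(r)\ge(T/J)\sum_{j=1}^J\sigma_{\tau_j}(r)$. If the conclusion failed for every $j$, we would obtain
\[
LA(r)>\frac{\sqrt N\,T^2}{J}\sum_{j=1}^J\sqrt{1-j^2/J^2}\ge\alpha_J\sqrt N\,T^2.
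\]
The last step compares a Riemann sum with $\int_0^1\sqrt{1-v^2}\,dv=\pi/4$. This contradicts the hypothesis.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write $y=y_0(r)$, $x=x(r)$ and $v=u^*-r$. Since $u^*$ is admissible, $(x^*,0)$ satisfies \eqref{eq:kkt} for the preliminary adjustment $u^*$ and $\tau=0$. Hence $W_0(u^*)=W(u^*)$. Strong concavity in \eqref{eq:capped} at $u^*$, and in \eqref{eq:free} at $r$, gives
\begin{align*}
W(u^*)&\ge W_0(r)-v^\top y+\tfrac m2\norm{y-x^*}^2,\\
W(r)&\ge W(u^*)+v^\top x^*+\tfrac m2\norm{x-x^*}^2.
\end{align*}
Put $v_1:=m(y-x^*)$ and $v_2:=m(x-x^*)$. Adding the two inequalities yields
\begin{align*}
2mA(r)&\le\norm v^2-\norm{v-v_1}^2-\norm{v_2}^2\\
&\le\norm v^2-\tfrac12\norm{v-v_1+v_2}^2.
\end{align*}
The claim follows from $v-v_1+v_2=u^*-r^+$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
We use the following form of the hardness of Label Cover \cite{arora,raz,feige}. An instance is a simple bipartite graph with sides $U,V$, in which all vertices of $U$ have the same positive degree. Each edge $wv$, with $w\in U$, carries a map $\psi_{wv}:\Sigma\to\Sigma$. A labeling of the vertices by $\Sigma$ satisfies the edge if $\psi_{wv}$ sends the label of $w$ to the label of $v$. For every $\delta'>0$, there is a finite $\Sigma$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from those where every labeling satisfies at most a fraction $\delta'$. We take $\delta'=\delta^2/4$.

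As in the long code \cite{bgs}, introduce a variable $\xi_{w,S}$ for each $w\in U$ and $S\subseteq\Sigma$. Write $S^c:=\Sigma\setminus S$. Let $\C$ consist of the index sets of the equations
\begin{subequations}
\begin{align}
\xi_{w,S}+\xi_{w,S^c}&=1,\label{eq:lc-a}\\
\xi_{w,S^c}+\sum_{\omega\in S}\xi_{w,\{\omega\}}&=1,\label{eq:lc-b}\\
\xi_{w,\psi_{wv}^{-1}(\omega)}+\xi_{w',(\psi_{w'v}^{-1}(\omega))^c}&=1.\label{eq:lc-c}
\end{align}
\end{subequations}
The first two range over all $w$ and $S$. The third ranges over all $v\in V$, distinct neighbors $w,w'$ of $v$, and $\omega\in\Sigma$. The construction has polynomial size, and each set has at most $|\Sigma|+1$ elements. The sets in \eqref{eq:lc-a} partition the variables into pairs.

A labeling that satisfies all edges gives a binary solution: put $\xi_{w,S}=1$ exactly when $S$ contains the label of $w$.

Now suppose that no labeling satisfies more than a fraction $\delta'$ of the edges. Let $\xi\ge0$ solve the equations within $\eta$. Constants in $O(\eta)$ depend only on $|\Sigma|$. By \eqref{eq:lc-b} with $S^c$ a singleton, $\sum_\omega\xi_{w,\{\omega\}}=1+O(\eta)$. Normalize these numbers to a probability distribution $\chi_w$ on $\Sigma$. Equations \eqref{eq:lc-a} and \eqref{eq:lc-b} give $\xi_{w,S}=\chi_w(S)+O(\eta)$. By \eqref{eq:lc-c}, the images of $\chi_w$ under $\psi_{wv}$ agree within $O(\eta)$ across the neighbors $w$ of any $v$.

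Label each $w$ by a most likely element of $\chi_w$. Label each $v$ at random according to one of these images. Edge $wv$ is satisfied with probability at least $\norm{\chi_w}_\infty-O(\eta)$. Since the degrees in $U$ are equal, the average of $\norm{\chi_w}_\infty$ over $U$ is at most $\delta'+O(\eta)$.

For a uniformly random $S$, the quantity $1-2\chi_w(S)$ is a sum of the numbers $\chi_w(\omega)$ with independent uniform signs. Its second moment is $\norm{\chi_w}^2\le\norm{\chi_w}_\infty$. By the Cauchy--Schwarz inequality,
\[
\frac1n\sum_{w,S}|1-2\xi_{w,S}|\le\sqrt{\delta'+O(\eta)}+O(\eta).
\]
This is at most $\delta$ for a sufficiently small constant $\eta\le1/(|\Sigma|+1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prices}]
(a) Transfers between agents at the same bus are unrestricted, so a supporting price is constant on each bus. For such a price, $\lambda^\top(x-a)=(B\Lambda)^\top\theta$. Every angle vector within the limits arises from some $x\in\X$, because each bus hosts an agent. Thus $\lambda\in\Sp(x)$ if and only if $\theta$ maximizes this linear function subject to the angle limits. The conditions \eqref{eq:balance} are the optimality conditions of that linear program.

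(b) Let $Q$ be the diagonal matrix of curvatures, and put $v:=\lambda(u)-\lambda(u')$. Then $x(u)-x(u')=-Q^{-1}(v+u-u')$. By \eqref{eq:mono},
\[
v^\top Q^{-1}v\le-v^\top Q^{-1}(u-u').
\]
Hence $\norm{Q^{-1/2}v}\le\norm{Q^{-1/2}(u-u')}$. The claim follows because the curvatures lie in $[m,L]$.
\end{proof}

\end{document}
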